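# STEADY-STATE DERIVATIVES UNDER AN O(1/t) INITIALIZATION BIAS: SHARP RATES AND SMOOTHNESS FOR ANALYTIC INPUT DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Markov chain whose input densities are analytic in a parameter, and whose average cost over $t$ steps has bounded second moment and bias $O(1/t)$. No mixing or regeneration is assumed. We show that, at almost every parameter value, the derivative of the finite-horizon mean converges at rate $\sqrt{(\log t)/t}$, and that its limit is the steady-state derivative if the latter exists. If the bias bound is uniform in the parameter, the steady-state cost is continuously differentiable, with third differences $O(\varepsilon^2\log(1/\varepsilon))$. Conversely, every such function arises locally from a regenerative chain with Gaussian inputs. Both logarithms are necessary. They disappear if the cost is bounded and the bias bound is also uniform in the initial state.

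**Keywords:** Derivative estimation, steady state, initialization bias, likelihood ratios.

## 1. Introduction

A common way of estimating the derivative of a steady-state cost $\alpha(\theta)$ is to estimate the derivative of its $t$-step version $\alpha_t(\theta)$, and to let $t$ grow with the computing budget $C$. L'Ecuyer [9] found how fast this procedure converges. The root mean square error is of order $C^{-1/4}$ for the likelihood ratio (LR) estimator, $C^{-1/3}$ for LR with a control variate (CLR), and $C^{-1/2}$ for infinitesimal perturbation analysis (IPA). Besides variance bounds, his analysis makes three assumptions: that $\alpha_t-\alpha$ is $O(1/t)$, that $\alpha$ is differentiable, and that $\alpha_t'-\alpha'$ is $O(1/t)$. The first is familiar from output analysis. The other two are harder to check. Differentiability is usually obtained from properties of the whole chain, such as geometric ergodicity [2,3,5], a spectral gap [4], or Lyapunov inequalities that allow slower mixing [12].

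We ask how much of the last two assumptions is already contained in the first. Section 2 gives the model, in which the input densities are analytic and the average costs have bounded second moments. In section 3, we show that a bias bound for one cost and one initial state forces $\alpha_t'$ to converge almost everywhere, at rate $\sqrt{(\log t)/t}$. If the bound is uniform in $\theta$, it also forces $\alpha$ to be continuously differentiable, and almost twice so. If, in addition, it is uniform in the initial state and the cost is bounded, the logarithm can be removed. Section 4 gives a converse, so that the functions $\alpha$ compatible with a bias bound uniform in $\theta$ are identified exactly. Section 5 gives the resulting rates for the estimators, and section 6 treats a queue. Compared with [2–5,12], we need no ergodicity, but we treat a single cost and ask for more smoothness of the densities.

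Two earlier works are close in spirit. Mathieu and Sisto [10] prove that the escape rate of certain random walks on groups is differentiable, by combining an $O(1/t)$ bias bound with a central limit theorem. No limit theorem is needed here, and we also obtain a rate and a modulus of smoothness. Holtz, Nazarov and Peres [6] relate the smoothness of a function to the rate of its *monotone* approximation by Bernstein polynomials. They also show that, without monotonicity, the rate does not give the expected Hölder class. Our logarithm is a quantitative form of that phenomenon. As in [6], we sum over dyadic scales, following Bernstein. The use of a Green function to bound derivatives on an irregular set comes from polynomial inequalities [13].

## 2. Model and assumptions

Let $\theta\in(a,b)$. The chain starts at $X_0=s_0$ and evolves by $X_j=\Phi(X_{j-1},\zeta_j)$. Given the past, the input $\zeta_j$ has a positive density $f_\theta(X_{j-1},\cdot)$ with respect to a $\sigma$-finite measure $\mu$. All maps are measurable. Neither $\Phi$ nor the cost $g$ depends on $\theta$. Put

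$$h_t=\frac1t\sum_{j=1}^t g(X_j),\tag{1}$$

$$\alpha_t(\theta)=E_\theta[h_t].\tag{2}$$

The two bias assumptions of [9] are

$$|\alpha_t(\theta)-\alpha(\theta)|\in O(1/t),\tag{3}$$

$$|\alpha_t'(\theta_0)-\alpha'(\theta_0)|\in O(1/t).\tag{4}$$

We never assume (4). The variance bound

$$\sup_\theta \mathrm{Var}_\theta(h_t)\in O(1/t),\tag{5}$$

from theorem 1 of [9], is used only where stated. The following two assumptions hold throughout.

**A1.** There are $r_0,c_0>0$ such that $f_\theta(x,\zeta)$ extends holomorphically in $\theta$ to the complex $r_0$-neighborhood $D$ of $(a,b)$, and

$$\int\frac{|f_z(x,\zeta)-f_\theta(x,\zeta)|^2}{f_\theta(x,\zeta)}\,\mu(d\zeta)\le c_0|z-\theta|^2$$

for all $x$, all $\theta\in(a,b)$ and $|z-\theta|<r_0$.

**A2.** There is a $B$ such that $E_\theta[h_t^2]\le B^2$ for all $t$ and $\theta$.

For exponential inputs with mean $\theta$, the integral in A1 equals $|z-\theta|^2/(\theta^2-|z-\theta|^2)$, so A1 holds if $a>0$. For $N(\theta,1)$ inputs, it equals $e^{|z-\theta|^2}-1$. Input components whose law does not involve $\theta$ are unrestricted. We say that a chain has *Gaussian inputs* if $\zeta_j=(Z_j,U_j)$, where the $Z_j$ are $N(\theta,1)$, the $U_j$ are uniform, and all are independent.

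The letter $c$ denotes constants that may change from line to line. For a compact interval $J$, let $\omega_J(\phi,\varepsilon)$ be the supremum of the third differences

$$|\phi(\theta+3\delta)-3\phi(\theta+2\delta)+3\phi(\theta+\delta)-\phi(\theta)|$$

over $0<\delta\le\varepsilon$ and $[\theta,\theta+3\delta]\subset J$.

**LEMMA 1**

Each $\alpha_t$ extends holomorphically to $D$. For $\theta\in(a,b)$ and $|z-\theta|<r_0$,

$$|\alpha_t(z)|\le Be^{c_0t|z-\theta|^2/2},\qquad \alpha_t'(\theta)^2\le c_0t\,\mathrm{Var}_\theta(h_t).\tag{6}$$

*Proof*

An integral of holomorphic functions is holomorphic if the integral of their moduli is locally bounded, by the theorems of Cauchy and Fubini. Hence $\int f_z\,d\mu$ is holomorphic on $D$, and therefore equal to 1. Let $\Lambda_t=\prod_{j\le t}(f_z/f_\theta)(X_{j-1},\zeta_j)$. Successive conditioning gives

$$E_\theta\Lambda_t=1,\qquad E_\theta|\Lambda_t|^2\le(1+c_0|z-\theta|^2)^t\le e^{c_0t|z-\theta|^2}.\tag{7}$$

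The extension is $\alpha_t(z)=E_\theta[h_t\Lambda_t]$, which does not depend on the choice of $\theta$. The Cauchy–Schwarz inequality gives the first bound. It also gives $|\alpha_t(z)-\alpha_t(\theta)|^2\le\mathrm{Var}_\theta(h_t)(e^{c_0t|z-\theta|^2}-1)$, and the second bound follows by letting $z\to\theta$. □

## 3. Existence and convergence of the derivative

### 3.1. A LOCAL ESTIMATE

Fix $K\ge B$ and a compact interval $J\subset(a,b)$. Define the compact set

$$E=E(K,J)=\{\theta\in J:\ |\alpha_s(\theta)-\alpha_t(\theta)|\le 2K/t\ \text{ for all } s\ge t\ge1\}.$$

Call $\theta_0\in E$ *good* if, on some disc $|z-\theta_0|<r<r_0$, there is a function $G$ that is harmonic off $E$ and satisfies

$$c_1|\mathrm{Im}\,z|\le G(z)\le c_2|z-\theta_0|\tag{8}$$

for some $c_1,c_2>0$. Put $r_t=\frac12(t\log t)^{-1/2}$.

**LEMMA 2**

Let $\theta_0$ be good. There are $c$ and $t_0$, depending only on $K,c_0,c_1,c_2,r$, such that

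$$|\alpha_s^{(m)}(z)-\alpha_t^{(m)}(z)|\le c\,t^{-1}(t\log t)^{m/2}\tag{9}$$

for $t_0\le t\le s\le2t$, $|z-\theta_0|\le r_t$ and $m=1,2,3$.

*Proof*

Let $\rho=\sqrt{(\log t)/t}$, and choose $t_0\ge3$ so that $\rho<r$ for $t\ge t_0$. Put $F=t(\alpha_s-\alpha_t)/(2K)$ and $\kappa=1+c_0$. Then $|F|\le1$ on $E$. By (6), $\log|F|\le\kappa\log t=\kappa t\rho^2$ on the disc $|z-\theta_0|\le\rho$. Write $z-\theta_0=\xi+i\eta$ and define

$$v(z)=\kappa t\,[\,\xi^2-\eta^2+2\rho\,G(z)/c_1\,].$$

This function is harmonic off $E$. By (8), it is at least $\kappa t[\xi^2-\eta^2+2\rho|\eta|]$. This continuous minorant is nonnegative on the real axis, and is at least $\kappa t\rho^2$ on the circle $|z-\theta_0|=\rho$.

Thus $\log|F|-v$ is subharmonic on the open disc minus $E$, with upper limit at most 0 at every boundary point. The maximum principle gives $\log|F|\le v$ there.

Now $2r_t=1/(t\rho)\le\rho$. For $|z-\theta_0|\le 2r_t$, the upper bound in (8) gives $v\le\kappa(1+2c_2/c_1)$. So $F$ is bounded by a constant on that disc, and Cauchy's estimates give (9). □

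**LEMMA 3**

Almost every point of $E$ is good.

*Proof*

We may assume that $E$ has positive Lebesgue measure. Let $\nu$ be its equilibrium measure, and let

$$G(z)=\int\log|z-y|\,\nu(dy)-\log\mathrm{cap}(E)$$

be the Green function of its complement, with pole at infinity. We use the following facts [11, chapters 3 and 4]. The function $G$ is nonnegative, and harmonic off $E$. It vanishes on $E$ outside a polar set, which has Lebesgue measure zero. Also, $G\ge G_J$, where $G_J$ is the corresponding function for $J\supset E$.

After scaling $J$ to $[-1,1]$, one has $z=\cosh(G_J(z)+i\beta)$ for some real $\beta$, so $|\mathrm{Im}\,z|\le\sinh G_J(z)$. This gives the lower bound in (8).

By Lebesgue's differentiation theorem, almost every $\theta_0\in E$ satisfies both $G(\theta_0)=0$ and $\nu([\theta_0-u,\theta_0+u])\le Nu$ for some $N$ and all $u>0$. For such a point and $\eta>0$,

$$G(\theta_0+i\eta)=\frac12\int\log\Big(1+\frac{\eta^2}{(y-\theta_0)^2}\Big)\nu(dy)\le\frac N2\int_0^\infty\log\Big(1+\frac{\eta^2}{u^2}\Big)du=\frac{\pi N\eta}{2}.$$

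Let $u=|z-\theta_0|>0$. Since $G$ increases with $|\mathrm{Im}\,z|$, Harnack's inequality in the disc of center $\theta_0+2iu$ and radius $2u$ yields

$$G(z)\le G(\mathrm{Re}\,z+2iu)\le3G(\theta_0+2iu)\le3\pi Nu.$$

This is the upper bound in (8). □

### 3.2. A BIAS BOUND AT EACH PARAMETER VALUE

We first take (3) as it is stated in [9], with a hidden constant that may depend on $\theta$ in any way.

**THEOREM 1**

Suppose that (3) holds for each $\theta\in(a,b)$. Then, for almost every $\theta_0$, there is a number $d(\theta_0)$ such that

$$|\alpha_t'(\theta_0)-d(\theta_0)|\in O\big(\sqrt{(\log t)/t}\,\big),$$

and $d(\theta_0)=\alpha'(\theta_0)$ if $\alpha$ is differentiable at $\theta_0$. If (5) holds, then $\alpha$ is differentiable almost everywhere.

*Proof*

Countably many sets $E(K,J)$ cover $(a,b)$. By lemma 3, it suffices to consider a good point $\theta_0$ of such a set $E$, which is not isolated in $E$. Summing (9) with $m=1$ over successive doublings of $t$ shows that $\alpha_t'(\theta_0)$ is a Cauchy sequence, which converges at the stated rate to some $d$.

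Let $\theta_0+\varepsilon\in E$, with $\varepsilon\neq0$ small. Let $t$ be the largest number of the form $2^kt_0$ with $r_t\ge|\varepsilon|$. Then $\log t\le c\log(1/|\varepsilon|)$ and $1/t\le c\,\varepsilon^2\log t$. Summing (9) with $m=2$ gives $|\alpha_t''|\le c\log^2t$ between $\theta_0$ and $\theta_0+\varepsilon$. Since $|\alpha-\alpha_t|\le2K/t$ on $E$, Taylor's formula gives

$$|\alpha(\theta_0+\varepsilon)-\alpha(\theta_0)-d\varepsilon|\le c\big(1/t+|\varepsilon|\sqrt{(\log t)/t}+\varepsilon^2\log^2t\big)=o(|\varepsilon|).$$

So $d$ is the derivative of $\alpha$ along $E$, and it equals $\alpha'(\theta_0)$ if that exists.

Under (5), the second bound in (6) makes the $\alpha_t$ uniformly Lipschitz. Their limit is then Lipschitz, hence differentiable almost everywhere. □

The exceptional set can be nonempty, as Hodges' estimator [8] shows. Take Gaussian inputs, let $\bar Z_t$ be the mean of $Z_1,\dots,Z_t$, and let $h_t=\bar Z_t\,1\{|\bar Z_t|>t^{-1/4}\}$. This has the form (1), with state $(j,\bar Z_j,Z_j)$ and cost $jh_j-(j-1)h_{j-1}$. Then (3) holds for each $\theta$, with $\alpha(\theta)=\theta$. However, $\alpha_t'(0)=E_0[t\bar Z_th_t]\to0$.

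### 3.3. A BIAS BOUND UNIFORM IN THE PARAMETER

**THEOREM 2**

Suppose that (3) holds uniformly in $\theta\in(a,b)$. Then $\alpha$ is continuously differentiable and, for each compact interval $J\subset(a,b)$,

$$\sup_J|\alpha_t'-\alpha'|\in O\big(\sqrt{(\log t)/t}\,\big),\tag{10}$$

$$\omega_J(\alpha,\varepsilon)\in O\big(\varepsilon^2\log(1/\varepsilon)\big)\quad\text{as }\varepsilon\to0.\tag{11}$$

*Proof*

Let $J'\subset(a,b)$ be a compact interval containing $J$ in its interior. For $K$ large, $E(K,J')=J'$. Every point of $J$ is then good, with $G(z)=|\mathrm{Im}\,z|$ and the same constants. So (9) holds uniformly on $J$. With $m=1$, it shows that $\alpha_t'$ converges uniformly, which gives the continuous differentiability and (10).

With $m=3$, it gives $\sup_J|\alpha_t'''|\le c\,t^{1/2}\log^{3/2}t$ for $t=2^kt_0$. We also have

$$\omega_J(\alpha,\varepsilon)\le8\sup_J|\alpha-\alpha_t|+\varepsilon^3\sup_J|\alpha_t'''|.\tag{12}$$

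Taking $t$ of order $1/(\varepsilon^2\log(1/\varepsilon))$ yields (11). □

The sets $E(K,J)$ are closed. By Baire's theorem, the hypothesis of theorem 1 therefore implies that of theorem 2 near each point of a dense open set. Note also that we have used only the fact that $h_t$ is a function of the first $t$ inputs. Theorems 1 and 2 thus apply to nonadditive performance measures too, such as those of [10], whenever A1, A2 and (3) hold.

### 3.4. A BIAS BOUND UNIFORM IN THE INITIAL STATE

Let $F_t(x,\theta)$ be the expected total cost of $t$ steps from state $x$. Suppose that

$$|g|\le K,\qquad|F_t(x,\theta)-t\alpha(\theta)|\le K\quad\text{for all }x,\theta,t.\tag{13}$$

The second inequality holds if, for each $\theta$, Poisson's equation has a solution of span at most $K$. The Markov property now lets us pass from one time scale to the next, and this removes the logarithm.

**THEOREM 3**

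Under (13), for each compact interval $J\subset(a,b)$, all $t\ge1$ and $\varepsilon\le1$,

$$\sup_J|\alpha_t'-\alpha'|\le cK/\sqrt t,\qquad\omega_J(\alpha,\varepsilon)\le cK\varepsilon^2.$$

The constant $c$ depends only on $c_0$, $r_0$ and the distance from $J$ to $\{a,b\}$.

*Proof*

Take $r>0$ smaller than both $r_0$ and that distance, and put $\Gamma=e^{c_0r^2/2}$. Extend $F_t(x,\cdot)$ to $D$ as in lemma 1. Let $N_t$ be the set of complex $z$ within distance $r/\sqrt t$ of $J$, and put

$$H_t=\sup\{|F_t(x,z)-F_t(x',z)|:\ x,x'\text{ states},\ z\in N_t\}.$$

Let $P_z^s$ be the complex $s$-step kernel built from $f_z$. It has total mass 1, and

$$F_{s+t}(x,z)=F_s(x,z)+\int F_t(x',z)\,P_z^s(x,dx').$$

For $s\le t$ and $z\in N_t$, its total variation is at most $\Gamma$, by (7). Therefore

$$|F_{s+t}(x,z)-F_s(x,z)-F_t(x,z)|\le\Gamma H_t.\tag{14}$$

We use the two-constants theorem [11, section 4.3] in each half of a disc, in the following form. Let a holomorphic function on a disc with real center have modulus at most $M\ge1$, and at most 1 on the real diameter. Then its modulus is at most $M^q$ on the concentric disc whose radius is $\sqrt{2/3}$ times as large, where $q=(4/\pi)\arctan\sqrt{2/3}\in(1/2,1)$.

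Put $\gamma=(4\Gamma)^{q/(1-q)}$. We show by induction that $H_t\le2K\gamma$. First, $H_1\le2K\Gamma\le2K\gamma$. Let $t\ge2$, and split it into $\lfloor t/2\rfloor$ and $t'=\lceil t/2\rceil\le2t/3$. By (14) and the induction hypothesis, the function

$$[F_t(x,z)-F_t(x',z)]/(2K)$$

has modulus at most $(2+2\Gamma)\gamma\le4\Gamma\gamma$ on $N_{t'}$. By (13), its modulus is at most 1 on $(a,b)$. Apply the two-constants theorem to the discs of radius $r/\sqrt{t'}$ centered in $J$. On $N_t$, the modulus is then at most $(4\Gamma\gamma)^q=\gamma$. This completes the induction.

With $s=t$ and $x=s_0$, (14) now gives $|\alpha_{2t}-\alpha_t|\le\Gamma\gamma K/t$ on $N_t$. By Cauchy's estimates,

$$\sup_J|\alpha_{2t}^{(m)}-\alpha_t^{(m)}|\le cKt^{m/2-1},\qquad m=1,3.$$

Summing the case $m=1$ over $t,2t,4t,\dots$ gives the first claim. The case $m=3$, together with $\sup_J|\alpha_1'''|\le cK$, gives $\sup_J|\alpha_t'''|\le cK\sqrt t$ when $t$ is a power of 2. The second claim follows from (12), with $t$ of order $\varepsilon^{-2}$. □

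## 4. A converse

Property (11) is all that a bias bound uniform in $\theta$ says about $\alpha$ locally. This remains so if the cost is bounded, the chain is regenerative, and (5) holds.

**THEOREM 4**

(i) Let $\phi$ be continuous on $(a,b)$ and satisfy (11) on every compact subinterval. Let $J\subset(a,b)$ be a compact interval. There is a regenerative chain with Gaussian inputs, bounded cost and finite mean cycle length, for which (3) and (5) hold uniformly over all real $\theta$, and $\alpha=\phi$ on $J$.

(ii) There is such a chain for which $\alpha''$ exists nowhere, $|\alpha_t'(0)-\alpha'(0)|\in\Theta(\sqrt{(\log t)/t})$, and

$$\limsup_{t\to\infty}\sqrt{t/\log t}\;|\alpha_t'(\theta)-\alpha'(\theta)|>0\quad\text{for every }\theta.$$

*Proof*

We first decompose $\phi$ by frequency, using three classical inequalities [1, chapters 2, 4 and 7]. Here $\|\cdot\|$ is the supremum norm.

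Marchaud's inequality bounds the first differences of step $\varepsilon$ by $c\varepsilon(\|\phi\|+\int_\varepsilon^1\omega_{J'}(\phi,u)u^{-2}du)$ on any compact interval $J'\subset(a,b)$. So $\phi$ is locally Lipschitz. By Leibniz's rule for differences, (11) then survives multiplication by a smooth cutoff function equal to 1 on $J$. We may therefore assume that $\phi$ is periodic and satisfies (11) on the whole line.

By Jackson's theorem, $\phi$ is within $c\,\omega(\phi,2^{-k})$ of a trigonometric polynomial with frequencies at most $2^k$. Taking successive differences gives $\phi=\sum_{k\ge1}\phi_k$, where $\phi_k$ has frequencies at most $2^k$ and

$$\|\phi_k\|\le c/L_k,\qquad L_k=\lceil4^{k+1}/k\rceil.$$

Note that $L_{k+1}\ge2L_k$ and $L_k\ge e^k$. Put

$$\psi_k=\sum_{m\ge0}\frac{(-1)^m\phi_k^{(2m)}}{m!\,(2L_k)^m}.$$

This multiplies the coefficient of frequency $\lambda$ by $e^{\lambda^2/(2L_k)}$. Hence $E_\theta\psi_k(\bar Z)=\phi_k(\theta)$ when $\bar Z$ is the mean of $L_k$ Gaussian inputs. Bernstein's inequality $\|\phi_k^{(2m)}\|\le4^{km}\|\phi_k\|$ gives

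$$\|\psi_k\|\le e^{k/8}\|\phi_k\|\le cL_k^{-7/8}.$$

*The chain.* Let $\pi_m=m^{-1/4}-(m+1)^{-1/4}$ for $m\ge1$. The uniforms drive an age process $A_j$, which moves from $m$ to $m+1$ with probability $\pi_{m+1}/\pi_m$, and otherwise to 1. The first transition from $s_0$ draws $A_1$ from $\pi$, so $(A_j)$ is stationary.

The state $X_j$ consists of $A_j$ and the list of the last $n_j=\min(j,A_j)$ Gaussian inputs. The list grows by one when the age increases, and is reduced to $Z_j$ when $A_j=1$. So $(X_j)$ is a homogeneous chain. It regenerates when $A_j=1$, with mean cycle length $1/\pi_1$.

Define

$$v_k(m)=\begin{cases}0,&m\le2L_k,\\ B_k,&2L_k<m\le4L_k,\\1,&m>4L_k,\end{cases}\qquad w_k(n)=\begin{cases}0,&n\le L_k,\\2,&L_k<n\le2L_k,\\1,&n>2L_k,\end{cases}$$

where $B_k$ is chosen so that $Ev_k(A_j)=1$. Then $1\le B_k\le cL_k^{1/4}$. The cost is

$$g(X_j)=\sum_kv_k(A_j)\,w_k(n_j)\,\psi_k(\bar Z_{j,k}),$$

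where $\bar Z_{j,k}$ is the mean of the last $L_k$ inputs. These inputs are in the list whenever $w_k(n_j)\ne0$. The cost is bounded by $c\sum_kL_k^{-5/8}<\infty$.

*The bias.* If $v_k(A_j)\neq0$, then $A_j>2L_k$, and so $w_k(n_j)=w_k(j)$. Since the ages are independent of the Gaussian inputs,

$$\alpha_t=\sum_k\bar w_k(t)\,\phi_k,\qquad\bar w_k(t)=\frac1t\sum_{j\le t}w_k(j).\tag{15}$$

The weight $\bar w_k(t)$ lies in $[0,1]$. It is 0 for $t\le L_k$, and 1 for $t\ge2L_k$. Therefore

$$\|\alpha_t-\phi\|\le\sum_{k:\,2L_k>t}c/L_k\le c/t.$$

*The variance.* Let $R_k=\sum_{j\le t}v_k(A_j)w_k(j)\psi_k(\bar Z_{j,k})$, which is zero unless $t>L_k$. Given the ages, terms at least $L_k$ apart are independent. Since $Ev_k(A_j)^2\le B_k$, the expected conditional variance of $R_k$ is at most

$$8tL_kB_k\|\psi_k\|^2\le ctL_k^{-1/2}.$$

Up to an additive constant, the conditional mean is $\phi_k(\theta)\sum_{j\le t}w_k(j)e(A_j)$, where $e=v_k-1$. Replacing $w_k$ by 1 changes this last sum by at most $2L_kB_k$.

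Let $u(m)$ be the expected sum of $e$ from age $m$ to the end of the cycle, and let $Q$ be the kernel of the age process. Then $u(1)=0$, because $e$ has stationary mean zero, and so $u-Qu=e$. Also $\|u\|\le4L_kB_k$, because $e$ vanishes above $4L_k$. Thus $\sum_{j\le t}e(A_j)$ differs by at most $2\|u\|$ from a martingale whose increments have variance

$$E[u^2-(Qu)^2]=E[e\,(u+Qu)]\le2\|u\|\,E|e|\le16L_kB_k.$$

For $t>L_k$, the conditional mean therefore has variance at most

$$cL_k^{-2}(tL_kB_k+L_k^2B_k^2)\le ctL_k^{-1/2}.$$

The standard deviation of $th_t=\sum_kR_k$ is then at most $c\sqrt t\sum_kL_k^{-1/4}$. This proves (5), and hence (i).

For (ii), use this construction with $\phi_k(\theta)=k4^{-k}\sin(2^k\theta)$. By (15),

$$\alpha'(\theta)-\alpha_t'(\theta)=\sum_k(1-\bar w_k(t))\,k2^{-k}\cos(2^k\theta).$$

At $\theta=0$, all terms are nonnegative. The first $k$ with $L_k\ge t$ contributes $k2^{-k}$, which is of order $\sqrt{(\log t)/t}$. The matching upper bound is (10).

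For any $\theta$, (15) gives $\alpha'_{L_{k+1}}(\theta)-\alpha'_{L_k}(\theta)=k2^{-k}\cos(2^k\theta)$. One of $|\cos y|$ and $|\cos2y|$ is always at least $1/2$, and the claim about the upper limit follows.

Finally, if a sum $\sum a_k\cos(2^k\theta)$ with $\sum|a_k|<\infty$ is differentiable at some point, then $2^ka_k\to0$ [7, section V.1]. For $\alpha'$, one has $2^ka_k=k$. □

So the rate in theorems 1 and 2 cannot be improved, and (4) can fail at every parameter value. The cycle length in this construction has infinite variance.

## 5. Consequences for the estimators

Consider an average of $n$ independent unbiased estimators of $\alpha_t'(\theta_0)$, at a cost $C$ of order $nt$. As in [9], suppose that each has variance $O(t)$ for LR, $O(1)$ for CLR, and $O(1/t)$ for IPA. Let $\ell=\log C$ in the setting of theorem 2, or in that of theorem 1 for almost every $\theta_0$ where $\alpha'$ exists. Let $\ell=1$ in the setting of theorem 3.

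The mean square errors are then at most of order

$$t^2/C+\ell/t,\qquad t/C+\ell/t,\qquad 1/C+\ell/t,$$

respectively. Balancing the terms gives table 1. For IPA, the choice $t=n$, which is optimal under (4), now guarantees only $(\ell/C)^{1/4}$. A single long run does much better.

**Table 1.** Orders of the bounds on the root mean square error.

| | Under (4), from [9] | Without (4) | Run length without (4) |
|---|---|---|---|
| LR | $C^{-1/4}$ | $(\ell^2/C)^{1/6}$ | $(C\ell)^{1/3}$ |
| CLR | $C^{-1/3}$ | $(\ell/C)^{1/4}$ | $(C\ell)^{1/2}$ |
| IPA | $C^{-1/2}$ | $(\ell/C)^{1/2}$ | $C$ |

The loss for CLR cannot be repaired by another use of costs and scores. Let $\mathcal M$ be the class of chains with Gaussian inputs that satisfy (13) with $K=1$, and $E_\theta(h_t-\alpha_t)^4\le c_3/t^2$ for all $t$ and $\theta$. Here $c_3$ is a sufficiently large fixed constant, and $0\in(a,b)$.

**THEOREM 5**

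Consider estimators of $\alpha'(0)$ that simulate at most $C$ transitions, in runs from $s_0$ with adaptively chosen parameter values, and that observe only the $Z_j$ and the costs. The best worst-case root mean square error over $\mathcal M$ is in $\Theta(C^{-1/4})$.

*Proof*

At $\theta=0$, the score of a run is $M_t=Z_1+\dots+Z_t$. For two independent runs, $\frac12(h_t-\tilde h_t)(M_t-\tilde M_t)$ has mean $\alpha_t'(0)$. By Cauchy–Schwarz, its variance is bounded over $\mathcal M$. Averaging such terms with $t$ of order $\sqrt C$ and applying theorem 3 gives the upper bound.

For the lower bound, we use Le Cam's two-point method. Let $L=\lceil\sqrt C\,\rceil$ and $\sigma=\pm1$. The state holds the last $L$ inputs (fewer at first) and the current cost, which is $\pm1$ and is drawn using $U_j$. Given the inputs, its mean is $\sigma/(2L)$ times the sign of the sum of the last $L$ inputs. The mean is 0 while fewer than $L$ are available.

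From any state, only the first $L-1$ expected costs can differ from $\alpha$, each by at most $1/L$. So (13) holds. The sum $th_t$ consists of conditionally independent, centered, bounded terms, plus a function of the inputs that changes by at most 1 when one input is changed. The Hoeffding and McDiarmid inequalities then give the fourth-moment bound. Thus both chains belong to $\mathcal M$. A direct calculation gives $\alpha'(0)=\sigma/\sqrt{2\pi L}$.

Each transition adds at most $1/L^2$ to the Kullback–Leibler divergence between the two laws of the observations, so the total is at most 1. By Pinsker's inequality, the two probabilities of estimating the wrong sign sum to at least $1-2^{-1/2}$. One of the two mean square errors is therefore at least $c/L$. □

For these chains, $\alpha_t\equiv0$ when $t<L$, and $\alpha(\theta)$ is $1/L$ times a fixed nonquadratic function of $\theta\sqrt L$. Taking $t=L-1$ and $\varepsilon=L^{-1/2}$ shows that both orders in theorem 3 are attained over $\mathcal M$.

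## 6. An example involving a saturated queue

Assumption (4) can fail in a simple model. Consider an initially empty $M/M/1$ queue with arrival rate 1 and mean service time $\theta\in(1/2,2)$. Let $W_j$ and $Z_j$ be the waiting and service times of customer $j$. Take $X_j=(W_j,Z_j)$ and

$$g(X_j)=(1-Z_j)\,1\{W_j=0\}.$$

Then A1 and A2 hold, and $\alpha_t(\theta)=(1-\theta)I_t/t$, where $I_t=\sum_{j\le t}P_\theta(W_j=0)$.

By the memoryless property, the expected idle time just before arrival $j\ge2$ equals $P_\theta(W_j=0)$. Summing Lindley's recursion gives

$$I_t=t(1-\theta)+\theta+E_\theta W_t.$$

For $\theta<1$, one has $0\le E_\theta W_t\le\theta^2/(1-\theta)$. For $\theta>1$, each busy period ends with probability $1/\theta$, so $I_t\le\theta/(\theta-1)$. Hence, for every $\theta$,

$$\alpha(\theta)=\big((1-\theta)^+\big)^2,\qquad|\alpha_t(\theta)-\alpha(\theta)|\le\theta/t.$$

The bias bound is uniform across the stability boundary, where the chain is null recurrent. As theorem 2 requires, $\alpha$ is continuously differentiable there.

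At $\theta=1$, the increments in Lindley's recursion are symmetric and continuous. Sparre Andersen's formula gives $P_1(W_j=0)=\binom{2j-2}{j-1}4^{1-j}\sim(\pi j)^{-1/2}$. Therefore

$$\alpha_t'(1)=-I_t/t\sim-2/\sqrt{\pi t},\qquad\text{whereas }\alpha'(1)=0.$$

So (4) fails at $\theta_0=1$, and the true rate is within a factor $\sqrt{\log t}$ of the general bound.

## 7. Conclusion

For analytic input densities and bounded second moments, the bias bound (3) already justifies, almost everywhere, the exchange of limit and derivative on which truncated-horizon estimators rely. When the bound is uniform in the parameter, it also gives the existence of the derivative everywhere, and (11) describes exactly the steady-state costs that can occur locally. What (4) adds is speed: without it, the bias of the derivative can be of order $\sqrt{(\log t)/t}$.

We have not determined whether every function with third differences $O(\varepsilon^2)$ can occur under (13). Nor have we treated densities with only finitely many derivatives.
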